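# Isotropic Graph Convolutions Recover Convolutional Networks via Layer-wise Neighborhood Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph convolution on a pixel graph cannot tell left from up, and so it appears unable to compute the oriented features of a CNN. We prove that mixing neighborhoods in every layer removes this obstacle. On every lattice graph, in every dimension, a MixHop network with $O(r)$ layers approximates any continuous function of a radius-$r$ patch that respects the symmetries of the lattice. It needs no coordinates, edge directions or random features. The only patches excluded are those annihilated by one fixed product of difference filters, and some exclusion of this kind is necessary. The result follows from a reconstruction theorem: the Weisfeiler–Leman color of a pixel determines the surrounding image up to a lattice symmetry. On a $d$-dimensional torus whose side has no prime factor up to $(2^dd!)^4$, no image has to be excluded, and MixHop is universal for equivariant maps.

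## 1. Introduction

Convolutional Neural Networks (CNNs) build their representations from oriented filters, such as Gabor filters. Graph convolutions (Kipf & Welling, 2017) apply to arbitrary graphs, but they are *isotropic*: on the pixel graph, all neighbors of a pixel receive the same weight.

Abu-El-Haija et al. (2019) motivated MixHop by this gap. They argued that the vanilla Graph Convolutional Network (GCN) cannot learn Gabor-like filters on a pixel graph, and proved that mixing adjacency powers in each layer yields differences between neighborhoods. Such differences are still isotropic. Their work therefore leaves its motivating question open: how much of a CNN can a graph network recover from the bare pixel graph? Other architectures avoid the question by supplying directions as additional input (Monti et al., 2017; de Haan et al., 2021; Beaini et al., 2021).

A graph network commutes with the rotations and reflections of the lattice. The most it could compute is therefore every feature with these symmetries, including the outputs of group-equivariant CNNs (Cohen & Welling, 2016). If nearby pixel values are all distinct, they can serve as node identifiers. The difficulty lies in images with repeated values, such as binary images, flat regions and spin configurations. Our contributions are as follows.

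- We show that vanilla GCNs, and models that mix powers only at the input or the output, cannot compute an orientation-pooled Gabor response (Theorem 1).
- We prove that MixHop computes every symmetric local feature, with depth linear in its radius, outside a fixed family of degenerate textures (Theorem 2). This rests on a reconstruction theorem for color refinement that holds for every dimension, neighborhood shape and alphabet (Theorem 3).
- We prove universality with no exceptions on tori without small prime factors (Theorem 4), and derive a reconstruction theorem for finite abelian Cayley graphs.

All results concern representation. We do not bound widths or analyze training.

## 2. Preliminaries

### 2.1. Notation

A *stencil* is a finite set $S\subset\mathbb Z^d\setminus\{0\}$ with $S=-S$ that contains the unit vectors $e_1,\dots,e_d$. Its *lattice graph* joins $u$ to $u+s$ for $s\in S$. Examples are the 4-, 6- and 8-neighbor pixel graphs, and the cubic, face-centered and body-centered lattices. We write $|u|$ for the graph distance from $0$ to $u$, $N_r(u)$ for the ball of radius $r$ about $u$, and $N_r=N_r(0)$.

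The *point group* is the finite group $W=\{w\in GL_d(\mathbb Z):wS=S\}$. A *motion* is a map $u\mapsto wu+a$ with $w\in W$ and $a\in\mathbb Z^d$.

An *image* is a map $x$ from $\mathbb Z^d$ to an alphabet, which may be infinite. Its one-hot encoding $[x]$ takes values in the vector space with one basis vector per letter. A *real image* takes values in a fixed cube, with one coordinate in $[0,1]$ per channel.

Let $(T^vh)(u)=h(u+v)$. A *filter* is a finite sum $q=\sum_vq_vT^v$. Its radius $\operatorname{rad}q$ is the largest $|v|$ with $q_v\ne0$. We use
$$A_n=\sum_{s\in S}T^{ns},\qquad A=A_1,\qquad \widehat A=\frac{1+A}{1+|S|},\qquad Q_L=\prod_{0<|v|\le L}(1-T^v)^{d+1}.$$
All of these commute with motions. The filter $\widehat A$ is the normalized adjacency matrix with self-connections.

### 2.2. Message Passing

Color refinement, or the 1-dimensional Weisfeiler–Leman algorithm, sets $c^x_0=x$ and
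$$c^x_{t+1}(u)=\Big(c^x_t(u),\ \{\!\{c^x_t(u+s):s\in S\}\!\}\Big).$$
We say that $c_t$ *determines* a quantity if the quantity agrees at $(x,u)$ and $(y,v)$ whenever $c_t^x(u)=c^y_t(v)$. Three facts follow by induction, and we use them freely.

1. The color $c^x_t(u)$ determines all earlier colors of $u$, and the set of $c_{t-j}$-colors occurring in $N_j(u)$.
2. Running $k$ rounds on the image $c^x_t$ gives $c^x_{t+k}$, up to a renaming independent of $x$.
3. For every motion $\phi$, we have $c_t^{x\circ\phi}=c_t^x\circ\phi$.

### 2.3. MixHop Networks

A MixHop layer with a finite set of powers $P$ is
$$H^{(i+1)}=\big\Vert_{j\in P}\ \sigma\big(\widehat A^jH^{(i)}\Theta^{(i)}_j+\beta^{(i)}_j\big),$$
where $\Vert$ concatenates channels. We take $H^{(0)}=x$ and $\sigma=\mathrm{ReLU}$, allow biases $\beta$, and end with a pixelwise affine readout. The vanilla GCN has $P=\{1\}$. By MixHop we mean any fixed $P\supseteq\{0,1\}$. Networks commute with translations, so it suffices to study their output at the origin.

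The next lemma is a standard link between networks and color refinement (Xu et al., 2019; Morris et al., 2019; Azizian & Lelarge, 2021; Geerts & Reutter, 2022). It holds on lattices and on tori.

**Lemma 1.** *Let $G$ be a continuous function of finitely many pixels of a real image $x$, and suppose that $c^x_t(0)$ determines $G(x)$. Then MixHop networks with $2t+1$ layers approximate $G$ uniformly.*

**Proof of Lemma 1.** Let $F_0=x$ and $F_{k+1}=(F_k,\widehat A\,\pi(F_k))$, where $\pi$ lists all monomials of degree at most $|S|+1$. These moments determine a multiset of $|S|+1$ vectors. By induction, $F_k(u)$ and $c^x_k(u)$ determine each other. Since $F_t(0)$ is continuous on the compact space of images, $G=\Psi(F_t(0))$ for a continuous $\Psi$.

One layer using the power $0$ supplies hidden units whose linear combinations approximate $F_k$ and $\pi(F_k)$ (Leshno et al., 1993). A second layer, using the powers $0$ and $1$, forms $F_{k+1}$. A large bias keeps its ReLU in the linear range and is subtracted in the next layer. One last layer and the readout approximate $\Psi$. Uniform continuity controls the accumulated error. ∎

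## 3. Representational Capability

**Definition 1** (Recovering a Symmetric Detector). A *symmetric detector* of radius $r\ge1$ is a continuous function $G$ of the patch $x|_{N_r}$ of a real image, such that $G(x\circ w)=G(x)$ for all $w\in W$. Given $L$, put
$$\tau_r(x)=\max_{u\in N_r}\|(Q_Lx)(u)\|.$$
A family of networks *recovers $G$ at level $L$* if, for all $\varepsilon,\eta>0$, some member has output within $\varepsilon$ of $G(x)$ on every image with $\tau_r(x)\ge\eta$.

Every scalar output of a $W$-equivariant CNN is a symmetric detector. So is the response of an arbitrary CNN, pooled over the $|W|$ orientations of its input. In particular, an odd Gabor filter with frequency $\xi$ and scale $\varsigma$ gives the detector
$$G_\xi(x)=\max_{w\in W}\Big|\sum_{v\in N_r}e^{-\|v\|_2^2/2\varsigma^2}\sin(\xi\cdot v)\,x(wv)\Big|.$$

The condition on $\tau_r$ excludes little. A bounded image with $Q_Lx=0$ everywhere is a finite sum of patterns, each having a period of length at most $L$ (Laczkovich & Révész, 1990). We use this fact only as an interpretation.

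**Theorem 1.** *On the 4-neighbor grid there is a frequency $\xi$ such that, for every $L\geq1$, none of the following families recovers $G_\xi$ at level $L$, whatever the depth, width and activation:*

- *vanilla GCNs;*
- *pixelwise functions of $(x,\widehat Ax,\widehat A^2x,\dots)$;*
- *pixelwise combinations of parallel GCNs that each use one power of $\widehat A$ (Abu-El-Haija et al., 2018).*

**Theorem 2.** *For every stencil there are constants $L$ and $C'$ such that MixHop networks with at most $C'r$ layers recover every symmetric detector of radius $r$ at level $L$.*

For fixed $P$, the depth is optimal up to the constant, since $l$ layers see only the ball of radius $l\max P$. Theorem 2 follows from our main combinatorial result, which we prove in Section 4.

**Theorem 3.** *For every stencil there are constants $L$ and $C$ with the following property. Let $x,y$ be images over any alphabet, and let $r\ge1$. Suppose that $Q_L[x]$ is nonzero somewhere in $N_r$. If $c^x_{Cr}(0)=c^y_{Cr}(0)$, then $y\circ w=x$ on $N_r$ for some $w\in W$.*

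Since $W$ is finite, we can let $r\to\infty$. Thus, if $Q_L[x]\not\equiv0$, the colors of a single pixel determine the entire image up to $W$.

**Proof of Theorem 1.** The analytic function $1+2\cos\xi_1+2\cos\xi_2$ has uncountably many zeros. It does not vanish identically on any line: it is nonconstant on lines parallel to an axis, and has mean $1$ on all others. Each line therefore contains only countably many zeros. So we may choose a zero $\xi$ with $\xi\cdot v\notin2\pi\mathbb Z$ for all nonzero $v\in\mathbb Z^2$.

For $0<\beta\le\frac12$, let $x_\beta(u)=\frac12+\beta\sin(\xi\cdot u)$. Then $x_\beta(0)=\frac12$ and $\widehat Ax_\beta\equiv\frac12$. In each listed family, the output at the origin depends only on $x(0)$ and the image $\widehat Ax$. Hence it does not depend on $\beta$.

The Gabor filter has sum zero and positive inner product with $\sin(\xi\cdot v)$. So $G_\xi(x_\beta)$ is $\beta$ times a positive constant. Finally, $Q_Lx_\beta$ is a nonzero multiple of $\sin(\xi\cdot u)$, which is nonzero at $e_1$. Thus $\tau_r(x_\beta)>0$, and the images $x_{1/4}$ and $x_{1/2}$ rule out recovery. ∎

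**Proof of Theorem 2.** Take $L$ and $C$ from Theorem 3. The function
$$G'=G\cdot\min(1,\tau_r/\eta)$$
is a symmetric detector of radius $r'=r+\operatorname{rad}Q_L$, and it equals $G$ when $\tau_r\ge\eta$.

Suppose that $c^x_{Cr'}(0)=c^y_{Cr'}(0)$. If $\tau_r(x)=\tau_r(y)=0$, then $G'(x)=G'(y)=0$. Otherwise, say $\tau_r(x)>0$. Since $Q_Lx$ is a linear image of $Q_L[x]$, the latter is nonzero somewhere in $N_r$. Theorem 3, applied with radius $r'$, again gives $G'(x)=G'(y)$. Now apply Lemma 1 to $G'$. ∎

**Corollary 1.** *With this $L$, let $x$ be a random real image such that $Q_Lx\not\equiv0$ almost surely. Then MixHop networks approximate every $W$-invariant, square-integrable function of $x$ in mean square.*

**Proof of Corollary 1.** Approximate the target by a continuous function of finitely many pixels, under the law of $x$ symmetrized by $W$. Averaging over $W$ gives a symmetric detector $G$ that approximates it under the original law. As $r\to\infty$ and $\eta\to0$, the functions $G'$ above converge to $G$ boundedly and almost surely. Each $G'$ is a uniform limit of networks. ∎

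The hypothesis holds, for example, for nonconstant i.i.d. pixels, and for nonzero finite images padded with zeros.

## 4. Reconstructing an Image from One Color

We first show that refinement computes dilated convolutions, and that these propagate agreement from a bounded window to a large ball. This forces the colors of a nondegenerate image to be sparse. A sparse color then produces a ball in which all colors differ, and that ball serves as a coordinate frame.

Unless stated otherwise, constants depend only on $S$ and are taken to be positive integers.

### 4.1. Adjacency Powers Give Dilated Convolutions

Let $M$ be the product of the primes that are at most $|S|$. A *dilated filter* is a product $b=A_{n_1}\cdots A_{n_k}$ with integers $n_j\equiv1\pmod M$. Its *length* is $\sum_j|n_j|$. Its coefficients satisfy $b_{wv}=b_{-v}=b_v$ for $w\in W$.

The next proof uses the congruence behind Schur's multiplier theorem and the dilation lemma of Kari & Szabados (2020).

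**Lemma 2.** *If $b$ is a dilated filter of length at most $\lambda$, then $c^x_{t+\lambda}(u)$ determines $(b[c^x_t])(u)$.*

**Proof of Lemma 2.** Say that a filter $q$ has *cost* $\lambda$ if $c^x_\lambda(u)$ determines $(q[x])(u)$ over every alphabet. In that case $q[x]$ is the image of $[c^x_\lambda]$ under a fixed pixelwise linear map. Such maps commute with filters, so costs add under products. The filter $A$ has cost $1$.

Suppose that $A_n$ has cost $n$, and let $p>|S|$ be prime. Then $A_n^p$ has cost $np$, and
$$A_n^p\equiv A_{np}\pmod p.$$
The entries of $(A_{np}[x])(u)$ lie in $\{0,\dots,|S|\}$, so their residues determine them. Hence $A_{np}$ has cost $np$. Since $A_{-n}=A_n$, every $A_n$ with $n$ coprime to $M$ has cost $|n|$. Apply this to the image $c^x_t$. ∎

### 4.2. Continuation from a Window

Define
$$D_i=\prod_{s\in S\setminus\{e_i\}}\big(1-T^{M(s-e_i)}\big),\qquad D=D_1\cdots D_d,\qquad\delta=2\operatorname{rad}D.$$
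The filter $D$ is nonzero. If $L\ge2M$ and $0<|v|\le L$, then $D(1-T^v)$ divides $Q_L$.

**Lemma 3.** *There are constants $\rho$ and $\kappa$ such that the following holds for every vector-valued function $h$ and every $R\geq 0$. If $bh=0$ on $N_\rho(u)$ for all dilated filters $b$ of length at most $\kappa(R+1)$, then $Dh=0$ on $N_R(u)$.*

**Proof of Lemma 3.** Define filters $a_{ij}$ by the polynomial identity
$$\prod_{s\in S\setminus\{e_i\}}(Z-T^{Ms})=\sum_ja_{ij}Z^j.$$
This polynomial vanishes at $Z=T^{Ms}$ for every $s\in S\setminus\{e_i\}$. So, for every integer $k$,
$$\sum_ja_{ij}A_{1+M(k+j)}=\sum_{s\in S}T^{(1+Mk)s}\sum_ja_{ij}T^{Mjs}=T^{(Mk+\gamma)e_i}D_i,$$
where $\gamma=1+M(|S|-1)$.

Any $v\in N_R$ equals $v'+\sum_i(Mk_i+\gamma)e_i$, with $v'\in\{0,\dots,M-1\}^d$ and $k_i=O(R+1)$. Multiplying the $d$ identities expresses $T^vD$ as a sum of terms $qb$. Here $b$ is a dilated filter of length $O(R+1)$, and $q=T^{v'}\prod_ia_{ij_i}$ belongs to a fixed finite list. Let $\rho$ bound the radii in this list. Then every $(qbh)(u)$ vanishes, and so does $(Dh)(u+v)$. ∎

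For sparse functions, the factor $D$ can be removed.

**Lemma 4.** *If $h(u)\ne0$ and $Dh=0$ on $N_{k\delta}(u)$, then $h$ is nonzero at $k+1$ or more points of $N_{k\delta}(u)$.*

**Proof of Lemma 4.** Let $v_0$ be the lexicographically least vector in the support of $D$. If $h(a)\neq0$ and $(Dh)(a-v_0)=0$, then $h$ is nonzero at a lexicographically larger point within distance $\delta$ of $a$. Apply this $k$ times, starting from $u$. ∎

### 4.3. Nondegenerate Images Have Sparse Colors

Let $\mu=|N_\rho|^{|N_\rho|}$.

**Lemma 5.** *For every $L\ge2M$ there is a constant $\kappa_L$ with the following property. Suppose that $(Q_L[c^x_t])(u)\ne0$ and $t'\ge t+\kappa_L(R+1)$. Then each color of $c^x_{t'}$ occurs at most $\mu$ times in any subset of $N_R(u)$ of diameter at most $L$.*

**Proof of Lemma 5.** Suppose that $\mu+1$ pixels of such a subset share a color. Their $\rho$-balls contain the same set of $c_{t'-\rho}$-colors. This set has at most $|N_\rho|$ elements, so at most $\mu$ patterns can be formed from it on a $\rho$-ball. Hence two of the pixels, $a$ and $a+v$ with $0<|v|\le L$, satisfy
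$$c^x_{t'-\rho}(a+z)=c^x_{t'-\rho}(a+v+z)\qquad(z\in N_\rho).$$

Put $h=(1-T^v)[c^x_t]$ and write $Q_L=qD(1-T^v)$. By Lemma 2, $bh=0$ on $N_\rho(a)$ for every dilated filter $b$ of length at most $t'-\rho-t$. For large enough $\kappa_L$, Lemma 3 gives $Dh=0$ on $N_{R+\operatorname{rad}q}(a)$. Then $(Q_L[c^x_t])(u)=(qDh)(u)=0$, a contradiction. ∎

### 4.4. A Sparse Color Creates a Frame

**Lemma 6.** *For every $R$ there is an $L$ with the following property. If the letter $x(0)$ occurs at most $\mu$ times in $N_L$, then $c^x_L$ is injective on some ball $N_R(u_1)\subseteq N_L$.*

**Proof of Lemma 6.** Let $E$ be the set of positions of that letter. We claim that for each $\ell\ge0$ there is $\lambda(\ell)>\ell$, independent of $x$, such that the conclusion holds with $L=\lambda(\ell)$ whenever $E\cap N_{\lambda(\ell)}\subseteq N_\ell$.

The claim suffices. Put $\ell_0=0$, $\ell_{j+1}=\lambda(\ell_j)$ and $L=\ell_\mu$. The set $E\cap N_L$ has at most $\mu-1$ points besides the origin. So it misses one of the $\mu$ annuli $N_{\ell_{j+1}}\setminus N_{\ell_j}$.

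To prove the claim, let $E_0=E\cap N_\ell$. Let $B$ be a multiple of $M$ that is large in terms of $\ell$ and $R$, and set
$$u_1=-\sum_{i=1}^dB^{dM+i}e_i.$$
Take distinct $u,u'\in N_R(u_1)$. Choose $a\in E_0$ with the largest inner product with $u'-u$. Then $a+u'-u\notin E_0$.

Choose $s_1,\dots,s_k\in\{e_1,\dots,e_d\}$, with $k\le dM$, such that $\sum_js_j+\sum_ie_i\equiv a-u\pmod M$. The equation
$$a-u=\sum_{j=1}^k(B^j+1)s_j+\sum_{i=1}^dn'_ie_i$$
defines integers $n'_i\equiv1\pmod M$ with $n'_i=B^{dM+i}+O_{\ell,R}(B^{dM})$. After relabeling, $a-u=\sum_jn_js_j$, where all $n_j\equiv1\pmod M$ and the $n_j$ are asymptotic to distinct positive powers of $B$. For large $B$, every sequence $(s'_j)\ne(s_j)$ in $S$ therefore satisfies
$$\Big|\sum_jn_j(s'_j-s_j)\Big|>2\ell+2R.$$

Let $b=\prod_jA_{n_j}$. Then $(b\mathbf 1_{E_0})(u)\ge1$. On the other hand, $(b\mathbf 1_{E_0})(u')$ counts the sequences $(s'_j)$ for which
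$$a+u'-u+\sum_jn_j(s'_j-s_j)\in E_0.$$
There are none. The sequence $(s_j)$ fails by the choice of $a$, and every other sequence gives a point outside $N_\ell$.

Choose $\lambda(\ell)>\ell$ larger than $|u_1|+R$ plus the length of every such $b$. Then $b\mathbf 1_E$ and $b\mathbf 1_{E_0}$ agree at $u$ and $u'$. Since $b\mathbf 1_E$ is a coordinate of $b[x]$, Lemma 2 shows that $c^x_{\lambda(\ell)}$ separates $u$ from $u'$. ∎

The next lemma is a local form of the known rigidity of lattice graphs (see Löh, 2012).

**Lemma 7.** *Let $R\ge|S|+\max_{s\in S}\|s\|_1$ and $t'>t$. Suppose that $c^x_t$ is injective on $N_R(u)$, and that $c^y_{t'+R}(v)=c^x_{t'+R}(u)$. Then $c^y_t$ is injective on $N_R(v)$. Moreover, there is a unique motion $\phi$ with $\phi(u)=v$ and $c^y_{t'}\circ\phi=c^x_{t'}$ on $N_{R-|S|}(u)$.*

**Proof of Lemma 7.** For each $j\le R$, the balls $N_j(u)$ and $N_j(v)$ have the same size and the same set of $c_{t'}$-colors. So there is a unique bijection $\psi:N_R(u)\to N_R(v)$ that preserves $c_{t'}$. It also preserves $c_t$ and the distance to the center. This proves the first assertion.

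For $a\in N_{R-1}(u)$, the neighbors of $a$ and of $\psi(a)$ carry the same $c_t$-colors. Hence $\psi(a+S)=\psi(a)+S$. As $S$ has sum zero, $\psi(a)$ is the average of $\psi$ over the neighbors of $a$. For $s\in S$, the function
$$\theta_s(a)=\psi(a+s)-\psi(a)$$
therefore takes values in $S$ on $N_{R-1}(u)$, and has the same averaging property on $N_{R-2}(u)$.

Suppose that a coordinate of $\theta_s$ increases strictly from $a_0$ to an adjacent pixel $a_1$, both in $N_{R-|S|}(u)$. By averaging, it increases again from $a_1$ to some neighbor $a_2$. Continuing up to $a_{|S|}\in N_{R-1}(u)$ gives $|S|+1$ distinct values, which is impossible. So $\theta_s$ is constant on $N_{R-|S|}(u)$.

Define a linear map by $we_i=\theta_{e_i}$. Walking from $u$ to $u+s$ in steps $\pm e_i$ gives $\theta_s=ws$. Thus $wS=S$, so $w\in W$, and $\psi(a)=v+w(a-u)$ on $N_{R-|S|}(u)$. ∎

### 4.5. Locating the Origin in the Frame

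**Proof of Theorem 3.** We choose constants in the following order:

- $L_1=\max(2M,4\mu\delta)$;
- $R_1$ larger than each of $\operatorname{rad}Q_{L_1}$, $4|W|\delta$ and $2\rho+|S|+\max_s\|s\|_1$;
- $L_2$ as given by Lemma 6 for $R=R_1$;
- $L=\max(2M,2L_2)$.

Put $R_2=r+L_1+L_2$, and define the times
$$\begin{aligned}
t_0&=\kappa_L(r+L_2+1),& t_1&=t_0+L_2,& t_2&=t_1+\kappa_{L_1}(R_2+1),\\
t_3&=t_2+\kappa(R_2+1),& t_4&=t_3+R_1+\rho,& t_5&=t_4+\kappa(L_2+R_1+1).
\end{aligned}$$
There is a constant $C$ with $t_5\le Cr$ for all $r\ge1$. So we may assume that $c^x_{t_5}(0)=c^y_{t_5}(0)$.

*Step 1: frames.* By Lemma 5, the color $c^x_{t_0}(0)$ occurs at most $\mu$ times in $N_{L_2}$. By Lemma 6, applied to the image $c^x_{t_0}$, the coloring $c^x_{t_1}$ is injective on a ball $N_{R_1}(u_1)\subseteq N_{L_2}$.

For $z\in\{x,y\}$, call $v$ a *landmark* of $z$ if $c^z_{t_3+R_1}(v)=c^x_{t_3+R_1}(u_1)$. By Lemma 7, $c^z_{t_1}$ is then injective on $N_{R_1}(v)$. The same lemma gives a motion $\phi_v(a)=v+w_v(a-u_1)$ with
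$$c^z_{t_3}\circ\phi_v=c^x_{t_3}\quad\text{on }N_\rho(u_1).$$
Distinct landmarks of $z$ have the same $c_{t_1}$-color, so they are more than $R_1$ apart.

*Step 2: some frame of $y$ fixes the origin.* Let
$$\alpha^z(a)=\#\{\text{landmarks }v\text{ of }z:\ \phi_v(a)=0\}.$$
This function records the coordinates of the origin in all the frames. Its values are finite, since $\phi_v(a)=0$ forces $|v|=|a-u_1|$.

For $a\in N_\rho(u_1)$, let $E^z_a$ be the set of the pixels $\phi_v(a)$, as $v$ ranges over the landmarks of $z$. These pixels are distinct, because $R_1>2\rho$. A pixel belongs to $E^z_a$ exactly when its $c_{t_1}$-color is $c^x_{t_1}(a)$ and a landmark lies within distance $\rho$ of it. So its $c_{t_4}$-color determines membership, by the same rule for $x$ and $y$.

For a dilated filter $b$, the symmetry of its coefficients gives
$$(b\alpha^z)(a)=\sum_vb_{-w_v^{-1}\phi_v(a)}=\sum_vb_{\phi_v(a)}=(b\mathbf 1_{E^z_a})(0).$$
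If $b$ has length at most $t_5-t_4$, then by Lemma 2 the right side is the same for $z=x$ and $z=y$. Lemma 3 now gives $D(\alpha^x-\alpha^y)=0$ on $N_{L_2+R_1}(u_1)$, which contains $N_{2|W|\delta}$.

The support of $\alpha^z$ consists of the points $u_1-w_v^{-1}v$. Two such points with the same $w_v$ are more than $R_1>4|W|\delta$ apart. So $\alpha^x-\alpha^y$ is nonzero at no more than $2|W|$ points of $N_{2|W|\delta}$. Lemma 4 yields $\alpha^y(0)=\alpha^x(0)$.

The landmark $u_1$ of $x$ has the identity as its motion, so $\alpha^x(0)\ge1$. Hence some landmark of $y$ has a motion that fixes $0$. This motion is an element $w\in W$. Replace $y$ by $y\circ w$. Now $c^x_{t_3}=c^y_{t_3}$ on $N_\rho(u_1)$, and both $c^x_{t_1}$ and $c^y_{t_1}$ are injective on $N_{R_1}(u_1)$.

*Step 3: the agreement spreads.* For $z\in\{x,y\}$, the vector $(Q_{L_1}[c^z_{t_1}])(u_1)$ is a nontrivial combination of distinct basis vectors, so it is nonzero. By Lemma 5, each color of $c^z_{t_2}$ occurs at most $\mu$ times in any subset of $N_{R_2}(u_1)$ of diameter at most $L_1$.

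Let $h$ be any coordinate of $[c^x_{t_2}]-[c^y_{t_2}]$. The agreement at time $t_3$, with Lemmas 2 and 3, gives $Dh=0$ on $N_{R_2}(u_1)$. For $u\in N_r$, the ball $N_{2\mu\delta}(u)$ lies in $N_{R_2}(u_1)$ and has diameter at most $L_1$. So $h$ is nonzero at no more than $2\mu$ of its points, and Lemma 4 gives $h(u)=0$.

Therefore $c^x_{t_2}=c^y_{t_2}$ on $N_r$. In particular, $x=y$ there. ∎

## 5. Universality on Tori

We now consider the torus $\mathbb Z_n^d$ with $d\ge2$ and $S=\{\pm e_1,\dots,\pm e_d\}$. The group $W$ consists of the $m=2^dd!$ signed permutations. Write $c_\infty=(c_t)_{t\ge0}$, and let $p$ be the least prime factor of $n$. Throughout this section we assume that $p>m^4$.

**Theorem 4.** *For any images $x,y$ on $\mathbb Z_n^d$, the equality $c^x_\infty(0)=c^y_\infty(0)$ implies $y\circ w=x$ for some $w\in W$. Consequently, MixHop networks uniformly approximate every continuous map from real images to pixelwise outputs that commutes with motions.*

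The proof is independent of Section 4. Let $\zeta=e^{2\pi i/n}$, and index the characters $u\mapsto\zeta^{\xi\cdot u}$ by $\xi\in\mathbb Z_n^d$.

**Lemma 8.** *Each eigenspace of $A$ is spanned by the characters in one $W$-orbit.*

**Proof of Lemma 8.** The eigenvalue at $\xi$ is the sum of the $2d$ numbers $\zeta^{\pm\xi_i}$, which is constant on orbits. Suppose that $\xi$ and $\eta$ have the same eigenvalue. For $1\le j\le2d$, the integer $j$ is a unit modulo $n$. The Galois automorphism $\zeta\mapsto\zeta^j$ then shows that the $j$-th power sums of these numbers agree. By Newton's identities, the multisets $\{\!\{\pm\xi_i\}\!\}$ and $\{\!\{\pm\eta_i\}\!\}$ coincide. Hence $\eta\in W\xi$. ∎

Let $f=c^x_\infty$, and let $V$ be the space of complex functions that are constant on the color classes of $f$. It is closed under products and under $A$. Let $\Xi$ be the union of the Fourier supports of its members, and let $\nu$ be the order of the subgroup $\langle\Xi\rangle$ that $\Xi$ generates.

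**Lemma 9.** *The number of colors of $f$ satisfies $\dim V>2\nu/(3m)$.*

**Proof of Lemma 9.** The space $V$ is the sum of its intersections with the eigenspaces of $A$. By Lemma 8, every $\xi\in\Xi$ is therefore a frequency of some member of $V$ whose frequencies all lie in $W\xi$. In particular, $\dim V\ge|\Xi|/m$. Since $V$ has a basis of rational functions on the torus (the class indicators), Galois conjugation shows that $j\Xi=\Xi$ for every unit $j$ modulo $n$.

Let $\xi,\xi'\in\Xi$, and let $j$ be a uniformly random unit. Multiply the members of $V$ just described for $\xi$ and $j\xi'$. The product has the frequency $\xi+j\xi'$, unless this vector has a second representation in $W\xi+Wj\xi'$. A second representation means that
$$j(\xi'-w'\xi')=w\xi-\xi\quad\text{with }w'\xi'\ne\xi'.$$
For given $w,w'$, this fixes $j$ modulo some prime factor of $n$, so it has probability at most $1/(p-1)$. Thus $\xi+j\xi'\notin\Xi$ with probability at most $\epsilon=m^2/(p-1)<1/9$.

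We finish with the standard argument that a set almost closed under addition is close to a subgroup (compare Fournier, 1977). Put
$$\Delta(\eta)=\Pr_{\xi\in\Xi}[\xi+\eta\notin\Xi].$$
This function is even and subadditive. We have shown that $\mathbb E_j\Delta(j\xi')\le\epsilon$ for each $\xi'\in\Xi$. So $\Delta$ has mean at most $\epsilon$ on $\Xi$. Summing $\Delta(\eta)\le\Delta(\xi)+\Delta(\xi+\eta)$ over $\xi\in\Xi\cap(\Xi-\eta)$ gives
$$\Delta(\eta)\big(1-\Delta(\eta)\big)\le2\epsilon<2/9.$$

Hence $\Delta$ takes no value in $[\frac13,\frac23]$, and $\{\Delta<\frac13\}$ is a subgroup. It contains a unit multiple of each element of $\Xi$, so it contains $\langle\Xi\rangle$. The mean of $\Delta$ on $\langle\Xi\rangle$ is $1-|\Xi|/\nu$. Therefore $|\Xi|>2\nu/3$. ∎

**Proof of Theorem 4.** Let $g=c^y_\infty$. A pixel of color $c$ has a fixed number $s_{cc'}$ of neighbors of color $c'$, the same for $f$ and $g$. Since $f(0)=g(0)$ and the torus is connected, $f$ and $g$ use the same colors. They also have the same class sizes $n_c$, because these are determined by $n_cs_{cc'}=n_{c'}s_{c'c}$ and $\sum_cn_c=n^d$.

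Following Tinhofer (1986), consider the matrix
$$K(u,v)=\frac{\mathbf 1[f(u)=g(v)]}{n_{f(u)}}.$$
It is doubly stochastic, and it commutes with $A$ by the relations above. Expand it as
$$n^dK(u,v)=\sum_{\xi,\eta}\widehat K(\xi,\eta)\,\zeta^{\xi\cdot u-\eta\cdot v}.$$
The coefficients are the entries of $K$ in an orthonormal basis, so $|\widehat K|\le1$.

Let $\Xi'$ be the analogue of $\Xi$ for $g$. By Lemma 8, $\widehat K$ is supported on the union $\Omega$ of the subgroups
$$\Gamma_w=\{(\xi,w\xi):\ \xi\in\langle\Xi\rangle,\ w\xi\in\langle\Xi'\rangle\},\qquad w\in W.$$
By orthogonality of characters, the part of the expansion indexed by $\Gamma_w$ equals
$$K_w(u,v)=\sum_zK(u+z,v+wz)\ \ge\ 0.$$

Each $\Gamma_w$ embeds in $\langle\Xi\rangle$. Call it *full* if it has order $\nu$. Otherwise its order is at most $\nu/p$. Two distinct full subgroups also meet in at most $\nu/p$ elements.

Let $W_0$ contain one $w$ for each distinct full subgroup, and put $k=|W_0|$. The function $|\mathbf 1_\Omega-\sum_{w\in W_0}\mathbf 1_{\Gamma_w}|$ is at most the sum of the indicators of the non-full subgroups and of the pairwise intersections of full ones. There are at most $m-k+\binom k2\le m^2/2$ of these sets. So, for all $u,v$,
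$$\Big|n^dK(u,v)-\sum_{w\in W_0}K_w(u,v)\Big|\le\theta,\qquad\text{where }\theta=\frac{m^2\nu}{2p}.\tag{1}$$
Since $m\ge8$ and $p>m^4$, Lemma 9 gives $\dim V>(m+2)\theta$.

First apply (1) with $f$ in place of $g$. In this case $\Gamma_{\mathrm{id}}$ is full, and $K_{\mathrm{id}}(0,0)=\operatorname{tr}K=\dim V$. The other terms are nonnegative, so
$$n^d/n_{f(0)}\ge\dim V-\theta.$$

Now apply (1) to $f$ and $g$ at $(0,0)$. It gives
$$\sum_{w\in W_0}K_w(0,0)\ge\dim V-2\theta>m\theta.$$
So some $w\in W_0$ has $K_w(0,0)>\theta$. For every $z$ we have $K_w(z,wz)=K_w(0,0)$. By (1) and nonnegativity, $K(z,wz)>0$. Thus $g\circ w=f$, and hence $y\circ w=x$.

Refinement on the disjoint union of two tori stabilizes within $2n^d$ rounds. So $c^x_{2n^d}(0)$ determines every $W$-invariant function of $x$. The output at the origin of a map that commutes with motions is such a function. Lemma 1 completes the proof. ∎

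**Corollary 2.** *Consider a connected undirected Cayley graph of degree $2d\ge4$ on a finite abelian group, all of whose prime divisors exceed $(2^dd!)^4$. Let $x$ be an image on it with no nonzero period. If $c^x_\infty(0)=c^y_\infty(0)$, then $x$ and $y$ differ by a group automorphism that preserves the graph.*

**Proof of Corollary 2.** Let $n$ be the order of the group. It is odd, so the generators form $d$ pairs $\pm s_i$. The homomorphism $\pi$ from $\mathbb Z_n^d$ with $\pi(e_i)=s_i$ is a graph covering, so pulling back along it preserves colors. Theorem 4 gives $y\circ\pi\circ w=x\circ\pi$ for some $w\in W$.

The period group of $x\circ\pi$ is $\ker\pi$. That of $y\circ\pi$ is therefore $w\ker\pi$, and it contains $\ker\pi$. The two groups have the same order, so they are equal. Hence $w$ descends to the required automorphism. ∎

## 6. Necessity of the Hypotheses

**Degenerate textures.** Take any $\omega:\mathbb Z\to\{\pm1\}$, and define a binary image on the 4-neighbor grid by
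$$x(i,j)=\begin{cases}(-1)^i\,\omega(i+j)&\text{if }i+j\text{ is even},\\(-1)^i\,\omega(i-j)&\text{if }i+j\text{ is odd}.\end{cases}$$
Every pixel has two neighbors of each sign, so refinement learns nothing beyond the pixel's own value. Exponentially many patches of radius $r$ therefore share the same color in all rounds. For almost every $\omega$, the image has no nonzero period. So the hypothesis of Theorem 3 cannot be dropped, and it cannot be replaced by the absence of a period.

**Small primes.** Let $d=2$ and $5\mid n$. Assign five distinct letters to the residues of $i+2j$ modulo $5$. Every pixel sees each of the other four letters once. So the 24 assignments with a given letter at the origin all give it the same color, while $|W|=8$. Theorem 4 therefore needs some restriction on $n$.

## 7. Related Work

Xu et al. (2019) and Morris et al. (2019) match message passing with color refinement, and Geerts et al. (2020) show that the vanilla GCN is weaker. These results reduce our question to a combinatorial one, but do not say what refinement learns about an image. For point clouds, Delle Rose et al. (2023) prove that refinement is complete in the plane, and Pozdnyakov & Ceriotti (2022) show that it is incomplete in three dimensions. In those works the edges carry distances. In ours, the graph has bounded degree and its edges are unlabeled.

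The closest work concerns *perfect colorings*, which are the fixed points of refinement. Krotov (2023) proves that a perfect coloring of the square grid whose quotient is a finite simple graph is an orbit partition or has twin colors. Theorem 3 implies that, on any lattice graph and for any quotient, a perfect coloring not annihilated by $Q_L$ is the orbit partition of a group of motions. It also bounds the number of rounds. Krotov's description of the exceptions is more precise in the case he treats.

Continuation from a bounded window appears in Puzynina & Avgustinovich (2008). Products of difference filters are central to Kari & Szabados (2020), and Herva & Kari (2023) apply their algebraic method to perfect colorings. These works deduce periodicity from local constraints, whereas we use related tools to reconstruct arbitrary images.

On finite groups, Kluge (2022) proves that circulant graphs of prime order have the Tinhofer property, which concerns refinement after individualizing vertices. His result needs no bound on the degree. Corollary 2 requires the primes to be large compared with the degree, but allows composite orders, noncyclic groups and arbitrary aperiodic colorings. Equation (1) can be viewed as an approximate Birkhoff decomposition in the sense of Tinhofer (1986).

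## 8. Conclusion

Isotropic filters do not prevent a graph network from computing oriented features. With neighborhood mixing in every layer, a network on the bare lattice graph recovers every symmetric CNN feature outside a fixed family of textures, with a receptive field larger by only a constant factor. On tori without small prime factors it recovers all of them. Mixing only at the input or the output does not suffice.

The constants $L$ and $C$ given by our proof are very large, and the threshold $(2^dd!)^4$ is unlikely to be sharp. Their true sizes, and the width needed to emulate a given CNN, remain open.
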